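# A short proof of the Li–Racine theorem for categorical and continuous data, with corrected hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Li and Racine's theorem on least-squares cross-validation for densities of mixed data. Asymptotic normality is proved for densities with four bounded derivatives on the whole space and for absolutely continuous kernels $w$ with $\int v^2w'(v)^2dv<\infty$. The rates of the smoothing parameters are proved under one further condition, which holds when the third derivatives of the density are square integrable. The kernel condition and this last condition are missing from the original statement, and we show that the rates are false if either is deleted. The proof uses an exact identity for the criterion, variance bounds and the fundamental theorem of calculus.

## 1. Introduction and background

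Li and Racine [10] combine the categorical kernel of Aitchison and Aitken [1] with an ordinary kernel, and select both smoothing parameters by least-squares cross-validation [2,14]. Their main result, Theorem 3.1, gives rates for the selected parameters and a normal limit for the estimator. Their proof expands the pieces of the criterion separately, at nonrandom parameter values, and collects the cancellations. For the step from this expansion to the rates it refers to [13].

For continuous data, asymptotic optimality of cross-validation is due to Hall [3] and Stone [15], and the univariate relative rate $n^{-1/10}$ to Hall and Marron [5]. Later work on categorical and mixed data includes [6,12]. Uniformity in the bandwidth is usually obtained from high moments on a fine grid [5,15] or from U-process theory [11]. Lee et al. [9] recently found the first-order limit of a cross-validated bandwidth on manifolds. They work with the derivative $h\,d/dh$, as we do.

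The proof given here has three ingredients.

1. If $K$ is the smoothing operator, then $K^2-2K=(K-I)^2-I$. With Hoeffding's decomposition [7], this shows that the criterion is *exactly* its leading term with four perturbed coefficients. No cancellations remain to be found.
2. The leading term is strongly convex in $(h^2,\lambda)$.
3. The criterion is a polynomial in $\lambda$, so uniformity concerns $h$ alone. It follows by integrating one derivative.

Comparing quadratic growth with a modulus of continuity is standard in M-estimation [16, Section 3.2], and bounding a supremum by the integral of a derivative is the one-dimensional Sobolev inequality. Combined with the identity above, they remove the need for grids, chaining, peeling and higher moments of U-statistics. The only distributional limit theorem in the main proof is Lindeberg's.

The theorem cannot be proved exactly as printed, because it is false in that generality. We prove all of its conclusions, in every dimension, after adding a regularity condition (B3) on the kernel and, for the rates only, a condition (B4) on the density. Neither can be deleted. For the Gaussian kernel, (B4) is necessary and sufficient for the claimed rates.

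Section 2 treats categorical data and Section 3 states the main theorem. The proofs are in Appendices A and B. Section 4 and Appendix C justify the added conditions and are not used in the main proof. Section 5 lists what is left open.

## 2. Cross-validation with categorical data

Let $X$ take values in $\mathscr D=\prod_{\ell=1}^k\{0,\dots,m_\ell-1\}$, where $m_\ell\ge2$. Let $L_\lambda(x,x')$ be the product over $\ell$ of the weights $1-\lambda$ if $x_\ell=x'_\ell$, and $\lambda/(m_\ell-1)$ otherwise. Regard $L_\lambda$ as a symmetric matrix and write
$$L_\lambda=I+\lambda N_\lambda,\qquad N=N_0,$$
where $N_\lambda$ is a polynomial in $\lambda$. For binary data, $Ng(x)$ is the sum of $g(x')-g(x)$ over the $x'$ that differ from $x$ in one component.

For every $\lambda<1$,
$$N_\lambda\text{ is negative semidefinite, and its null space consists of the constants.}\tag{2.1}$$
Indeed, the tensor product $L_\lambda$ has an orthogonal eigenbasis that does not depend on $\lambda$. The constant vector has eigenvalue 1. Each other eigenvalue is a nonempty product of factors $1-\lambda m_\ell/(m_\ell-1)$. Such a product exceeds 1 for $\lambda<0$, is below 1 for $0<\lambda<1$, and has negative derivative at 0.

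The range of $\lambda$ is not specified in [10]. We take any fixed compact interval $\Lambda=[\underline\lambda,\bar\lambda]$ with $\underline\lambda\le0<\bar\lambda<1$. The proofs also allow $\bar\lambda=1$, unless $L_1$ leaves the true density unchanged.

Let $q$ be the probability function of $X$, let $\bar q$ be the vector of sample frequencies, and put $\hat q=L_\lambda\bar q$. Let $\tilde\lambda$ minimize over $\Lambda$
$$CV(\lambda)=\sum_x\hat q(x)^2-\frac{2}{n(n-1)}\sum_{i\ne j}L_\lambda(X_i,X_j).$$

**Assumption (A).** The $X_i$ are i.i.d., and $q$ is not constant.

**Theorem 2.1.** *Under (A), $\tilde\lambda=O_p(n^{-1})$. With $\lambda=\tilde\lambda$, we have $\sqrt n(\hat q(x)-q(x))\to N(0,q(x)(1-q(x)))$ in distribution for each $x$.*

## 3. Cross-validation with mixed data

Let $Z=(X,Y)\in\mathscr D\times\mathbb R^p$ have density $f$. Integrals over $z=(x,y)$ include summation over $x$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$. For a function $G$ on $\mathbb R^p$ put $G_h=h^{-p}G(\cdot/h)$. With $W(v)=\prod_\ell w(v_\ell)$, define
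$$K(z,z')=L_\lambda(x,x')W_h(y-y'),\qquad \hat f(z)=\frac1n\sum_iK(z,Z_i),$$
$$CV(h,\lambda)=\|\hat f\|^2-\frac{2}{n(n-1)}\sum_{i\neq j}K(Z_i,Z_j).$$
Let $(\hat h,\hat\lambda)$ minimize $CV$ over $H_n\times\Lambda$.

**Assumption (B1).** The $Z_i$ are i.i.d. Each $f(x,\cdot)$ has bounded continuous derivatives of orders 0 to 4 on $\mathbb R^p$. The functions $f(x,\cdot)$, $x\in\mathscr D$, are not all equal.

**Assumption (B2).** (i) $w$ is a bounded symmetric probability density with finite fourth moment. (ii) $H_n=[\underline h,\bar h]$, where $\underline h\ge C^{-1}n^{\delta-1/p}$ and $\bar h\le Cn^{-\delta}$ for some $C,\delta>0$. For large $n$, $H_n$ contains the benchmark $h_o$ defined below.

These are the assumptions of [10], with two tacit points made explicit. The search interval must contain $h_o$. Also, smoothness "on the support" is read as smoothness on $\mathbb R^p$, as the Taylor expansions in [10] require. Otherwise a uniform $Y$ would be allowed, and for it $h_o$ is undefined.

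Let $\alpha=\min\{2,p/2\}$ and $\beta=\min\{1/2,4/(4+p)\}$. Let $\varphi(t)$ be the vector with entries $\int e^{it'y}f(x,y)\,dy$, $x\in\mathscr D$, and put
$$\omega(h)=\int|t|^4\min\{1,h^2|t|^2\}\,|\varphi(t)|^2dt .$$
The two added conditions are as follows.

**Assumption (B3).** $w$ is locally absolutely continuous on $(0,\infty)$, and $\int v^2w'(v)^2dv<\infty$.

**Assumption (B4).** $\omega(h)=O(h^\alpha)$ as $h\to0$.

The Gaussian, Epanechnikov, triangular and biweight kernels satisfy (B3). By Plancherel's theorem, (B4) holds if the third derivatives of $f$ are square integrable. This covers normal and Cauchy densities, and every compactly supported density satisfying (B1).

Let $\kappa=\int v^2w(v)\,dv$, let $\Delta$ be the Laplacian in $y$, and put
$$\mathscr B_1=\tfrac12\kappa\Delta f,\qquad \mathscr B_2=Nf,$$
$$B_1=\|\mathscr B_1\|^2,\quad B_2=-2\langle\mathscr B_1,\mathscr B_2\rangle,\quad B_3=\|\mathscr B_2\|^2,\quad B_4=\int W^2 .$$
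The leading term of the criterion is
$$CV_L(h,\lambda)=B_1h^4-B_2\lambda h^2+B_3\lambda^2+B_4(nh^p)^{-1}.$$

If $\underline\lambda<0$, let $(h_o,\lambda_o)$ minimize $CV_L$ over $h>0$ and $\lambda\in\mathbb R$. This is the benchmark of [10]:
$$h_o^{4+p}=\frac{pB_4}{n(4B_1-B_2^2/B_3)},\qquad \lambda_o=\frac{B_2h_o^2}{2B_3}.$$
Lemma B.1 shows that $B_2<0$, so this $\lambda_o$ is always negative. If $\underline\lambda=0$, we therefore minimize $CV_L$ over $\lambda\ge0$, which gives $\lambda_o=0$ and $h_o^{4+p}=pB_4/(4nB_1)$. One proof covers both cases.

**Theorem 3.1.** *Assume (B1)–(B3).*

(i) *$\hat h/h_o\to1$ and $(\hat\lambda-\lambda_o)/h_o^2\to0$ in probability. If (B4) also holds, then*
$$(\hat h-h_o)/h_o=O_p(n^{-\alpha/(4+p)}),\qquad \hat\lambda-\lambda_o=O_p(n^{-\beta}).$$

(ii) *If $f(z)>0$ and $\hat f$ is computed with $(\hat h,\hat\lambda)$, then*
$$\sqrt{n\hat h^p}\,\big(\hat f(z)-f(z)-\hat h^2\mathscr B_1(z)-\hat\lambda\mathscr B_2(z)\big)\to N(0,B_4f(z))\quad\text{in distribution.}$$

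The rate for $\hat\lambda$ is the one in Eq. (B.7) of [10]. It implies the rate $n^{-\beta/(4+p)}$ printed in the theorem there.

## 4. The role of the added assumptions

In this section we assume (B1), (B2), and $[h_o,2h_o]\subset H_n$ for large $n$. If $w$ has jumps, $(\hat h,\hat\lambda)$ may be any measurable choice at which $CV$ is within $n^{-2}$ of its infimum.

**Proposition 4.1.** *Let $w$ be Gaussian. If $(\hat h-h_o)/h_o=O_p(n^{-\alpha/(4+p)})$, then (B4) holds. For every $p$ there is a density that satisfies (B1) but not (B4).*

**Proposition 4.2.** *Assume (B4).*

(i) *If $w$ is nonincreasing on $[0,\infty)$, possibly with jumps, then the conclusion of Theorem 3.1(ii) holds.*

(ii) *If $p=1$ and $w=\frac12\mathbf 1_{[-1,1]}$, then $(\hat h-h_o)/h_o$ is not $O_p(n^{-1/10})$. Thus the rate in Theorem 3.1(i) fails.*

## 5. Possible extensions

As in [10], both smoothing parameters are scalars here. A vector of bandwidths would require a multivariate replacement for Lemma B.2. We have not determined the exact rate for kernels with jumps, and we make no claim for kernels that are neither covered by (B3) nor nonincreasing on $[0,\infty)$.

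## Appendix A

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line.

**Proof of Theorem 2.1.** Completing the square gives
$$CV(\lambda)=\lambda^2\|N_\lambda\bar q\|^2-\|\bar q\|^2+\frac2{n-1}\big[(1-\lambda)^k-\langle\bar q,L_\lambda\bar q\rangle\big].$$
The bracket is a polynomial in $\lambda$ with bounded coefficients. Hence $CV(\tilde\lambda)\le CV(0)$ implies $\tilde\lambda^2\|N_{\tilde\lambda}\bar q\|^2\le C|\tilde\lambda|/n$.

Now $\min_\Lambda\|N_\lambda\bar q\|$ converges in probability to $\min_\Lambda\|N_\lambda q\|$, which is positive by (2.1). So $\tilde\lambda=O_p(n^{-1})$ and $\hat q-\bar q=O_p(n^{-1})$. The central limit theorem for $\bar q(x)$ finishes the proof. □

## Appendix B

**Some notation.** A dot denotes $h\,d/dh$. A sequence $\xi=\xi_n$ of random functions on $(0,1]$ is *tame* if its paths are locally absolutely continuous and
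$$\sup_{n,h}E\big(|\xi(h)|+|\dot\xi(h)|\big)<\infty .$$
Multiplication by a nonnegative power of $h$ preserves tameness. A *remainder* is a sum of a fixed number of terms
$$\sigma\lambda^j\xi(h),\qquad \sigma\in\{\lambda,\ h^\alpha,\ n^{-1/2}\},\quad j\in\{0,1,2,\dots\},\quad \xi\text{ tame}.$$

Put $\varepsilon=n^{-1/(4+p)}$ and $r=\varepsilon^\alpha$. In the coordinates $\theta=(a,b)=(h^2,\lambda)/\varepsilon^2$,
$$CV_L=\varepsilon^4Q(\theta),\qquad Q(\theta)=\|a\mathscr B_1+b\mathscr B_2\|^2+B_4a^{-p/2}.$$
The benchmark becomes a point $\theta_o$ that does not depend on $n$. Write $\hat\theta$ for the cross-validated point and $d=|\hat\theta-\theta_o|$.

**Proof of Theorem 3.1.** Lemma B.1 below gives
$$Q(\hat\theta)-Q(\theta_o)\ge cd^2.\tag{B.1}$$
Lemma B.4 gives the identity
$$CV=\Gamma_n+\hat B_1h^4-\hat B_2\lambda h^2+\hat B_3\lambda^2+\hat B_4(nh^p)^{-1}.\tag{B.2}$$
Here $\Gamma_n$ does not depend on $(h,\lambda)$, and $\hat B_1-B_1+\rho(h)$ and $\hat B_j-B_j$ $(j=2,3,4)$ are remainders. The function $\rho$ is nonrandom and satisfies $|\rho|+|\dot\rho|\le C\omega(h)\to0$ as $h\to0$.

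(i) *Consistency.* On $H_n$, both $h$ and $(nh^p)^{-1}$ are $O(n^{-\delta})$. Tame functions are uniformly $O_p(\log n)$ there, by Lemma B.2(a). Thus, uniformly on $H_n\times\Lambda$,
$$CV-\Gamma_n=\lambda^2\hat B_3+O_p(n^{-\delta}\log n).$$
By Lemma B.4, $\hat B_3=\|N_\lambda f\|^2+o_p(1)$ uniformly, and $\min_\Lambda\|N_\lambda f\|>0$ by (2.1). So $CV(\hat h,\hat\lambda)\le CV(\hat h,0)$ gives $\hat\lambda^2=O_p(n^{-\delta}\log n)$.

It follows that each $\hat B_j-B_j$ is $o_p(1)$ at both $\hat\theta$ and $\theta_o$. Lemma B.1 gives $CV_L\ge c(h^4+\lambda^2+(nh^p)^{-1})$, so $CV-\Gamma_n=(1+o_p(1))CV_L$ at both points. Minimality now yields $Q(\hat\theta)\le Q(\theta_o)+o_p(1)$, and $d=o_p(1)$ by (B.1).

*Rates.* Write (B.2) as
$$\varepsilon^{-4}(CV-\Gamma_n)=Q(\theta)+R(\theta)-a^2\rho(h).\tag{B.3}$$
We have $\lambda=\varepsilon^2b$ and $h^\alpha=ra^{\alpha/2}$, and both $\varepsilon^2$ and $n^{-1/2}$ are at most $r$. Hence $R$ is a sum of a fixed number of terms $\gamma_n\mu(\theta)\xi(h)$, where $\gamma_n=O(r)$ is a constant, $\mu$ is a fixed smooth function on $\{a>0\}$, and $\xi$ is tame.

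Let $\theta$ be any random point tending to $\theta_o$ in probability. Then $\mu(\theta)-\mu(\theta_o)$ and $\log(h/h_o)$ are $O_p(1)|\theta-\theta_o|$, and $\xi(h_o)=O_p(1)$. Lemma B.2(b) therefore gives
$$|R(\theta)-R(\theta_o)|\le O_p(1)\,r^{1/2}(r+|\theta-\theta_o|)^{3/2}.\tag{B.4}$$

Under (B4), $h^{-\alpha}\rho$ is tame, so $-a^2\rho(h)$ may be included in $R$. By (B.1) and minimality,
$$cd^2\le R(\theta_o)-R(\hat\theta)\le O_p(1)\,r^{1/2}(r+d)^{3/2}.$$
Since $r^2\le r^{1/2}(r+d)^{3/2}$, the same bound holds for $(r+d)^2$. Hence $d=O_p(r)$. This gives both rates, because $\varepsilon^2r=n^{-\beta}$.

(ii) Let $P$ and $P_n$ denote the true and empirical means, and let $K$ also denote the integral operator with kernel $K$. For all $(h,\lambda)$,
$$\hat f(z)-f(z)=(K-I)f(z)+(P_n-P)K(z,\cdot).$$
By (B.6) and (B.7) below, the first term at $(\hat h,\hat\lambda)$ equals $\hat h^2\mathscr B_1(z)+\hat\lambda\mathscr B_2(z)+o_p(\varepsilon^2)$. The error is negligible because $\varepsilon^2(n\hat h^p)^{1/2}=O_p(1)$.

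For the second term, Lemma B.3 gives tame $\zeta_j$ such that
$$\sqrt{nh^p}\,(P_n-P)K(z,\cdot)=\sum_{j=0}^k\lambda^j\zeta_j(h).$$
At $(\hat h,\hat\lambda)$ the terms with $j\ge1$ are $O_p(\varepsilon^2\log n)$. By consistency there are constants $s_n\to0$ with $\log(\hat h/h_o)=O_p(s_n)$. Lemma B.2(b) then gives $\zeta_0(\hat h)-\zeta_0(h_o)=O_p(s_n)$.

Finally, $\zeta_0(h_o)$ is a sum of $n$ i.i.d. centered variables bounded by $C(nh_o^p)^{-1/2}\to0$. Its variance is
$$\int W(v)^2f(x,y+h_ov)\,dv+O(h_o^p)\to B_4f(z).$$
Lindeberg's theorem completes the proof. □

It remains to prove the four lemmas. Assumptions (B1) and (B2) are in force.

**Lemma B.1.** *We have $\int|t|^4|\varphi|^2dt<\infty$, and hence $\omega(h)\to0$. The functions $\mathscr B_1,\mathscr B_2$ are linearly independent in $L^2$, and $B_2<0$. The benchmark exists, is unique, and satisfies (B.1).*

**Proof.** If $\phi$ is the standard normal density on $\mathbb R^p$, then
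$$(2\pi)^{-p}\int|t|^4e^{-h^2|t|^2/2}|\varphi|^2dt=\langle f,\phi_h*\Delta^2f\rangle\le\sup|\Delta^2f|.$$
Letting $h\to0$ proves finiteness. Dominated convergence then gives $\omega(h)\to0$.

By (2.1), $\mathscr B_2\neq0$ and $\sum_x\mathscr B_2=0$. On the other hand, $\sum_x\mathscr B_1$ has Fourier transform $-\frac12\kappa|t|^2Ee^{it'Y}$, which is not identically zero. This proves independence. Again by (2.1),
$$B_2=\kappa(2\pi)^{-p}\int|t|^2\varphi^*N\varphi\,dt<0.$$

Thus $Q$ is a positive definite quadratic form plus a nonnegative convex function that tends to infinity as $a\to0$. It has a unique minimizer $\theta_o$ on the convex set $\{a>0\}$, or on $\{a>0,b\ge0\}$ if $\underline\lambda=0$. That set contains $\hat\theta$, so $\nabla Q(\theta_o)'(\hat\theta-\theta_o)\ge0$. Strong convexity gives (B.1). □

**Lemma B.2.** *Let $\xi$ be tame.*

(a) $\sup_{H_n}|\xi|=O_p(\log n)$.

(b) *For any constants $s=s_n>0$, uniformly in $h\in(0,1]$,*
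$$|\xi(h)-\xi(h_o)|\le O_p(1)\,s^{-1/2}\big(s+|\log(h/h_o)|\big)^{3/2}.$$

**Proof.** For (a), take expectations in
$$\sup_{H_n}|\xi|\le|\xi(h_o)|+\int_{H_n}|\dot\xi(h)|\,\frac{dh}h.$$
For (b), put $u=\log(h/h_o)$. Then
$$|\xi(h)-\xi(h_o)|\le(s+|u|)^{3/2}\int_{-\infty}^{-\log h_o}\frac{|\dot\xi(h_oe^v)|}{(s+|v|)^{3/2}}\,dv.$$
The integral does not depend on $h$ and has expectation at most $Cs^{-1/2}$. □

For a symmetric kernel $g$, write $gf(z)=\int g(z,z')f(z')\,dz'$ and
$$g^\circ(z,z')=g(z,z')-gf(z)-gf(z')+P(gf).$$
Let $U[g]$ be the average of $g(Z_i,Z_j)$ over $i\ne j$, and put $M=2P_n-P$. The variables $g^\circ(Z_i,Z_j)$, $i<j$, are centered and uncorrelated, and $g^\circ$ is an orthogonal projection of $g$. Therefore
$$U[g]=M(gf)+U[g^\circ],\qquad E\,U[g^\circ]^2\le\frac{2\,Eg(Z_1,Z_2)^2}{n(n-1)}.\tag{B.5}$$

**Lemma B.3.** *Let $g_h(z,z')=A(x,x')G_h(y-y')$, where $A$ is a fixed symmetric matrix and $G$ is $W$ or $W*W$. For fixed $z$, the processes*
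$$nh^{p/2}\,U[g_h^\circ]\qquad\text{and}\qquad\sqrt{nh^p}\,(P_n-P)g_h(z,\cdot)$$
*have uniformly bounded second moments. Under (B3) they are tame.*

**Proof.** Since $f$ is bounded, both second moments are at most $Ch^p\|G_h\|^2=C\|G\|^2$. The same bound applies to the derivatives once we know that $(G_h)^{\displaystyle\cdot}=G^\sharp_h$ for some $G^\sharp\in L^2$.

Under (B3), $W_h(y)$ is locally absolutely continuous in $h$, and $W^\sharp=-pW-v'\nabla W\in L^2$. Dilations act continuously on $L^2$, so $h\mapsto W_h$ is also continuously differentiable in $L^2$. This justifies differentiating the convolutions in $g_h$ and in its centering terms. In particular, $(W*W)^\sharp=2W*W^\sharp\in L^2$. □

**Lemma B.4.** *Under (B3), identity (B.2) holds with the properties listed after it. Moreover, $\hat B_3=\|N_\lambda f\|^2+o_p(1)$ uniformly on $\Lambda$.*

**Proof.** *The identity.* Let $T_hg=h^{-2}(W_h*g-g)$. The operators $T_h$, $L_\lambda$ and $N_\lambda$ commute, and
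$$K-I=h^2L_\lambda T_h+\lambda N_\lambda.\tag{B.6}$$
The operator $K^2$ has kernel $(L_\lambda^2)(x,x')(W*W)_h(y-y')$. Separating the diagonal terms of $\|\hat f\|^2$ gives
$$CV=\frac{B_4}{n^2h^p}\sum_i(L_\lambda^2)(X_i,X_i)+U[J],$$
where
$$J=(1-n^{-1})K^2-2K=(K-I)^2-I-n^{-1}K^2 .$$
Apply (B.5) to $J$ and square (B.6). The result is (B.2), with $\Gamma_n=-Mf$ and
$$\hat B_1=M(L_\lambda^2T_h^2f),\qquad \hat B_2=-2M(L_\lambda N_\lambda T_hf),\qquad \hat B_3=M(N_\lambda^2f),$$
$$\hat B_4=\frac{B_4}{n}\sum_i(L_\lambda^2)(X_i,X_i)-h^pM(K^2f)+nh^pU[J^\circ].$$
The claim about $\hat B_3$ is the law of large numbers applied to its coefficients.

*The remainders.* By symmetry of $W$,
$$T_hg(y)=h^{-2}\int[g(y+hv)-g(y)-hv'\nabla g(y)]W(v)\,dv,$$
$$\dot T_hg(y)=-2T_hg(y)+h^{-1}\int v'[\nabla g(y+hv)-\nabla g(y)]W(v)\,dv .$$
Both are bounded by $C\sup|\nabla^2g|$, and both operators commute with differentiation in $y$. Since $(T_h^2f)^{\displaystyle\cdot}=2T_h\dot T_hf$, Assumption (B1) and Taylor's formula give
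$$|T_h^jf|+|(T_h^jf)^{\displaystyle\cdot}|\le C\quad(j=0,1,2),\qquad T_hf(z)\to\mathscr B_1(z)\ \text{ as }h\to0.\tag{B.7}$$
Hence $P(AT_h^jf)$ and $\sqrt n(P_n-P)(AT_h^jf)$ are tame for each fixed matrix $A$.

We have $L_0=I$, $K^2=L_\lambda^2(I+h^2T_h)^2$ and $\alpha\le p/2$. Together with Lemma B.3, this shows that $\hat B_4-B_4$ is a remainder. In $\hat B_1,\hat B_2,\hat B_3$, replace $M$ by $P$ and then $\lambda$ by 0. Each changes by a remainder, and the values left are
$$\|T_hf\|^2,\qquad-2\langle Nf,T_hf\rangle,\qquad B_3.$$

To compare the first two with $B_1$ and $B_2$, note that $T_hf$ and $\mathscr B_1$ have Fourier transforms $-\tau_h\varphi$ and $-\tau_0\varphi$, where
$$\tau_h(t)=\int(t'v)^2\chi(ht'v)W(v)\,dv,\qquad \chi(u)=\frac{1-\cos u}{u^2},\quad\chi(0)=\tfrac12 .$$
Here $0\le\tau_h\le\tau_0=\kappa|t|^2/2$. Also $|\chi(u)-\frac12|+|u\chi'(u)|\le C\min\{1,u^2\}$. Since $w$ has a fourth moment,
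$$|\tau_h-\tau_0|+|\dot\tau_h|\le C|t|^2\min\{1,h^2|t|^2\}.$$
By Plancherel's theorem and Lemma B.1, $h^{-2}\langle Nf,T_hf-\mathscr B_1\rangle$ is tame. So $\hat B_2-B_2$ is a remainder. In the same way,
$$\rho(h):=B_1-\|T_hf\|^2=(2\pi)^{-p}\int(\tau_0^2-\tau_h^2)|\varphi|^2dt$$
satisfies $|\rho|+|\dot\rho|\le C\omega(h)$. □

## Appendix C

Both negative results compare $\hat\theta$ with a nearby point. Take constants $s\to0$ with $s/r\to\infty$. Put $\theta_1=\theta_o+(s,0)$, with first coordinate $a_1$ and bandwidth $h_1$. Suppose that $d=o_p(1)$ and that $R$ satisfies (B.4), and let $F=Q+R$.

Since $\partial_aQ(\theta_o)=0$, we have $F(\theta_1)-F(\theta_o)=O_p(s^2)$. Minimizing over $d\ge0$ gives
$$F(\hat\theta)-F(\theta_o)\ge cd^2-O_p(1)r^{1/2}(r+d)^{3/2}\ge-O_p(r^2).$$
Therefore
$$F(\theta_1)-F(\hat\theta)\le O_p(s^2).\tag{C.1}$$

**Proof of Proposition 4.1.** For the Gaussian kernel, $\tau_h=h^{-2}(1-e^{-h^2|t|^2/2})$. Hence $\rho$ is nondecreasing and $\rho\ge c\omega$. If the stated rate holds, then $\hat a\le a_o+s/2$ with probability tending to one. On that event, (B.3), minimality and (C.1) give
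$$cs\rho(h_o)\le a_1^2\rho(h_1)-\hat a^2\rho(\hat h)\le O_p(s^2).$$
So $\rho(h_o)=O(s)$. Since $s/r$ may diverge arbitrarily slowly, $\omega(h_o)=O(h_o^\alpha)$. The function $\omega$ is monotone and consecutive values of $h_o$ have ratio tending to one, so (B4) follows.

For the example, take a smooth nonzero $\psi\ge0$ supported in $(0,1)^p$. Let $e$ be the first unit vector, and define $\nu_j$ by $\nu_j^{4+p}=1/(j\log^2j)$. Let $Y$ have density proportional to
$$\sum_{j\ge3}\nu_j^4\,\psi\big((y-3je)/\nu_j\big),$$
and let $X$ be nonuniform and independent of $Y$. Then (B1) holds. For small $h$, a shift by $he$ moves every bump with $\nu_j\le h$ into a gap. By Plancherel's theorem,
$$\omega(h)\ge c\|\Delta f(\cdot+he)-\Delta f\|^2\ge c\sum_{\nu_j\le h}\nu_j^{4+p}\ge \frac{c}{\log(1/h)}.$$
So (B4) fails. □

**Proof of Proposition 4.2.** The tolerance $n^{-2}$ contributes $O(r^2)$ to (B.3), which affects none of the estimates.

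(i) Assumption (B3) was used only for tameness in Lemma B.3. Lemma C.1 below, applied on $O(\log n)$ intervals, shows that those processes are uniformly $O_p(\log^2n)$ on $H_n$. The consistency argument therefore stands, with $\log^2n$ in place of $\log n$.

Next, (B.1), (B.3) and Assumption (B4) give $d^2=O_p(r\log^2n)$. Lemma C.1 with $v=r^{1/3}$ then gives $\zeta_0(\hat h)-\zeta_0(h_o)=o_p(1)$. The rest of the proof of Theorem 3.1(ii) applies, again with $\log^2 n$.

(ii) The mechanism is that of cube-root asymptotics [8]. Here $r=n^{-1/10}$. Suppose that $\hat h/h_o-1=O_p(r)$, and take $s=r^{4/5}$.

The triangular kernel $W*W$ satisfies (B3), so its processes are tame. The only other contribution of Lemma B.3 to (B.3) is
$$-2\varepsilon^{-4}U[K^\circ]=-2ra^{-1/4}\sum_{j=0}^k\lambda^j\xi_j(h).$$
Here $\xi_0$ is the first process of Lemma B.3 with $A=I$ and $G=W$. The terms with $j\ge1$ are $o_p(r^2)$ at $\hat\theta$ and $\theta_1$.

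Apply (C.1) to $Q$ plus the tame terms of (B.3), which include $-a^2\rho$. Minimality and $a_1-\hat a=O_p(s)$ give $\xi_0(h_1)-\xi_0(\hat h)\le O_p(r^{3/5})$. Lemma C.1 with $v=r\log n$ gives $\xi_0(\hat h)-\xi_0(h_o)=O_p(r^{1/2}\log^2n)$. Since $s^{1/2}=r^{2/5}$, we obtain
$$\xi_0(h_1)-\xi_0(h_o)\le o_p(s^{1/2}).\tag{C.2}$$

On the other hand, with $g=\mathbf 1\{x=x',\ h_o<|y-y'|\le h_1\}$,
$$\xi_0(h_1)-\xi_0(h_o)=\tfrac12nh_o^{-1/2}U[g^\circ]+O_p(s).$$
Put $V_n=Eg^\circ(Z_1,Z_2)^2$ and $D(z,z')=E[g^\circ(z,Z)g^\circ(z',Z)]$. Hall's theorem for symmetric degenerate kernels [4, Theorem 1] states that $nU[g^\circ]/\sqrt{2V_n}\to N(0,1)$ in distribution if
$$\big[ED(Z_1,Z_2)^2+n^{-1}Eg^\circ(Z_1,Z_2)^4\big]/V_n^2\to0 .$$

Let $\eta=h_1-h_o\asymp sh_o$. We have $Eg\sim2\eta\|f\|^2$ and $\sup|gf|=O(\eta)$. Hence
$$V_n\asymp\eta,\qquad E(g^\circ)^4=O(\eta),\qquad \sup|D|=O(\eta),\qquad E|D|=O(\eta^2).$$
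The ratio in Hall's condition is therefore $O(\eta+(n\eta)^{-1})\to0$. So $\xi_0(h_1)-\xi_0(h_o)$ is asymptotically normal, with mean zero and standard deviation of exact order $s^{1/2}$. This contradicts (C.2). □

**Lemma C.1.** *Let $w$ be nonincreasing on $[0,\infty)$, and let $\xi$ be a process from Lemma B.3. For $h_*,v\in(0,1]$,*
$$E\sup_{|\log(h/h_*)|\le v}|\xi(h)-\xi(h_*)|\le Cv^{1/2}\log n .$$

**Proof.** We use the classical dyadic argument of Rademacher and Menshov. By linearity, assume that $A$ has nonnegative entries. Since $w$ is a mixture of centered uniform densities, $w*w$ is also nonincreasing on $[0,\infty)$. So $G(y/h)$ is nondecreasing in $h$, and
$$\int|G(y/h')-G(y/h)|\,dy=|h'^p-h^p|.$$

Put $u=(h/h_*)^p$ and $S(u)=u^{1/2}\xi(h)$. Since $f$ and $G$ are bounded, the last display has two consequences. First, $E(S(u')-S(u))^2\le C|u'-u|$. Second, $S$ is a nondecreasing function plus centering terms with Lipschitz constant $Cn$.

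The range of $u$ has length at most $Cv$. Divide it into $2^m$ equal cells, where $n\le2^m<2n$. By the second consequence, the oscillation of $S$ exceeds its oscillation on the grid by at most $Cv$.

An increment from the left endpoint to a grid point is a sum of at most one dyadic increment from each of $m+1$ levels. The second moment of the largest increment at a level is at most the sum of the second moments at that level, which is at most $Cv$. So the expected oscillation of $S$ is at most $Cv^{1/2}\log n$. The lemma follows because $|u^{-1/2}-1|\le Cv$ and $E|S(1)|\le C$. □
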